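\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A direct proof of the equivalence between bilevel programs\\ and their Mond-Weir reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Li, Lin, and Zhu showed that, under generalized convexity and the Guignard constraint qualification, a bilevel program is globally equivalent to a single-level problem, MDP, built from the lower-level Mond-Weir dual. Their proof imports a strong duality theorem and passes through two auxiliary optimization problems. We prove the same theorem by comparing each candidate with one fixed lower-level solution. The proof takes a few lines, uses no auxiliary problem, and quotes no duality theorem. Its only prerequisite is the multiplier rule, which we prove in full. The argument also covers the extended reformulation eMDP and needs less convexity than the original hypotheses provide. Short proofs of the local equivalence theorems are included.

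\vspace{4pt}\noindent{\bf Keywords.}
Bilevel program, Mond-Weir duality, single-level reformulation, generalized convexity, constraint qualification.

\vspace{4pt}\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 90C46.

\section{Introduction}

This paper concerns the bilevel program
\[
{\rm (BP)}\qquad \min\ F(x,y)\quad \mbox{s.t.}\quad (x,y)\in\Omega,\ \ y\in S(x),
\]
in which $x\in\R^n$, $y\in\R^m$, and $S(x)$ is the set of global minimizers of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad \mbox{s.t.}\quad g(x,y)\le 0,\ \ h(x,y)=0.
\]
We write $Y(x)$ for the feasible region of ${\rm P}_x$ and $X$ for the projection of $\Omega$ onto $\R^n$. The functions $f$, $g$, $h$ take values in $\R$, $\R^p$, $\R^q$ and are continuously differentiable. The function $F$ and the set $\Omega$ are arbitrary.

The usual way to reduce BP to one level is to impose the Karush-Kuhn-Tucker (KKT) conditions of ${\rm P}_x$; Dempe and Dutta \cite{DD} studied when this preserves global and local minimizers. Li, Lin, Zhang, and Zhu \cite{LLZZ} used the Wolfe dual of ${\rm P}_x$ instead. Li, Lin, and Zhu \cite{LLZ} then turned to the dual of Mond and Weir \cite{MW}. With $L:=f+u^Tg+v^Th$, its feasible region is
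\[
M(x):=\{(z,u,v):\ \nabla_zL(x,z,u,v)=0,\ \ u^Tg(x,z)+v^Th(x,z)\ge0,\ \ u\ge0\},
\]
and the resulting reformulation is
\begin{align*}
{\rm (MDP)}\qquad \min\quad &F(x,y)\\
\mbox{s.t.}\quad &(x,y)\in\Omega,\ \ y\in Y(x),\\
&f(x,y)\le f(x,z),\ \ (z,u,v)\in M(x).
\end{align*}

The main result of \cite{LLZ}, Theorem 3.1 there, is the global equivalence of BP and MDP. Its proof first replaces BP by the optimal value reformulation. It then uses the strong duality theorem of Egudo and Mond \cite{EM} to reach a second problem, which has a maximum over $M(x)$ in its constraints. Finally, it transfers minimizers between that problem and MDP, one direction at a time. The proof in \cite{LLZZ} has the same structure, and the tighter reformulations in \cite{LLZ26} again come with weak and strong duality theorems. Duality-based reformulations were also examined by Dempe \cite{D} and by Dempe and Mehlitz \cite{DM}. The latter work, set in the convex case, regards the dual variables as implicit variables in the sense of Benko and Mehlitz \cite{BM}, and is the closest to ours in viewpoint.

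Our proof lets one solution $y_x\in S(x)$ do two jobs. It is the variable $z$ that certifies every $y\in S(x)$, and it is the only point with which any other $z$ has to be compared. The following example, taken from \cite[Example 3.1]{LLZ}, shows the mechanism.

\begin{ex}\label{ex:cubic}
Let $\Omega=\{(x,y)\in\R^2:x\ge0\}$ and let ${\rm P}_x$ be $\min\{y^3:x-y\le0\}$. Then $y_x=x$ and
\[
M(x)=\{(z,u):\ u=3z^2,\ u(x-z)\ge0\}.
\]
The pair $(y_x,3x^2)$ belongs to $M(x)$, and every $(z,u)\in M(x)$ satisfies $z^3\le y_x^3$. Hence a point $y\ge x$ can meet the constraint $y^3\le z^3$ of MDP exactly when $y=y_x$. So BP and MDP admit the same pairs $(x,y)$, whatever $F$ is.
\end{ex}

The ingredients of the general proof are classical. The multiplier rule is Guignard's \cite{G}. The gradient comparison is the one behind Mangasarian's sufficient optimality condition \cite{M} and weak Mond-Weir duality \cite{MW,EM}. That global minimizers survive the projection of a feasible region is also well known; see \cite[Theorem 4.3]{BM}. Our contribution is a shorter route through them: the value function, both auxiliary problems, and the notion of dual optimality drop out, and the comparison is needed at $y_x$ only.

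Section \ref{sec:pre} collects definitions and multiplier rules. Section \ref{sec:main} proves the global equivalence and then the local ones. Section \ref{sec:ext} treats eMDP and weaker hypotheses, and Section \ref{sec:con} concludes. The Appendix proves Farkas' lemma, so that the global results rely on no outside theorem.

\section{Preliminaries}\label{sec:pre}

Here we omit the parameter $x$ and work with
\[
{\rm (P)}\qquad \min\ f(y)\quad\mbox{s.t.}\quad g(y)\le0,\ \ h(y)=0,
\]
whose feasible region is $Y$. The columns of $\nabla g$ and $\nabla h$ are the gradients of the components of $g$ and $h$.

\subsection{Constraint qualifications and multipliers}

For $\bar y\in Y$, let $I:=\{i:g_i(\bar y)=0\}$. The tangent cone $\mathcal T$ at $\bar y$ consists of all limits of $(y^k-\bar y)/t_k$ with $y^k\in Y$ and $t_k\downarrow0$. The linearized cone is
\[
\mathcal L:=\{d:\ \nabla g_i(\bar y)^Td\le0\ (i\in I),\ \ \nabla h(\bar y)^Td=0\}.
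\]
The polar of a cone $C$ is $C^\circ:=\{c:c^Td\le0\mbox{ for all }d\in C\}$.

\begin{defi}
The \emph{Guignard constraint qualification} (GCQ) holds at $\bar y$ if $\mathcal T^\circ=\mathcal L^\circ$. The \emph{Mangasarian-Fromovitz constraint qualification} (MFCQ) holds at $\bar y$ if the columns of $\nabla h(\bar y)$ are linearly independent and some $d$ satisfies $\nabla h(\bar y)^Td=0$ and $\nabla g_i(\bar y)^Td<0$ for all $i\in I$.
\end{defi}

We call $(\bar y,u,v)$ a \emph{KKT triple} if $\bar y\in Y$ and the system
\begin{equation}\label{eq:FJ}
\lambda\nabla f(\bar y)+\nabla g(\bar y)u+\nabla h(\bar y)v=0,\qquad
\lambda\ge0,\quad u\ge0,\quad u_ig_i(\bar y)=0\ \ (i=1,\dots,p)
\end{equation}
holds with $\lambda=1$. Every KKT triple of ${\rm P}_x$ lies in $M(x)$, because $u^Tg+v^Th$ vanishes there.

\begin{lema}[Guignard \cite{G}]\label{lem:KKT}
If $\bar y$ solves {\rm P} and the GCQ holds at $\bar y$, then $(\bar y,u,v)$ is a KKT triple for some $(u,v)$.
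\end{lema}

\begin{proof}
For $d=\lim(y^k-\bar y)/t_k\in\mathcal T$ we have $\nabla f(\bar y)^Td=\lim(f(y^k)-f(\bar y))/t_k\ge0$. Thus $-\nabla f(\bar y)\in\mathcal T^\circ=\mathcal L^\circ$. By Farkas' lemma (Lemma \ref{lem:Farkas}), $-\nabla f(\bar y)$ is a nonnegative combination of the vectors $\nabla g_i(\bar y)$, $i\in I$, and $\pm\nabla h_j(\bar y)$. Set $u_i=0$ for $i\notin I$.
\end{proof}

For the local Theorem \ref{thm:local2} alone, we also quote the Fritz John conditions \cite{MF}: \emph{if $f,g,h$ are continuously differentiable and $\bar y$ solves {\rm P}, then \eqref{eq:FJ} has a solution $(\lambda,u,v)\ne0$.}

\subsection{Generalized convexity}

We use the same notions as \cite{LLZ}. The set $\mathcal Y$ below need not be convex.

\begin{defi}
A differentiable function $\psi:\R^m\to\R$ is \emph{quasiconvex} on $\mathcal Y\subseteq\R^m$ if
\begin{equation}\label{eq:quasi}
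\psi(a)\le\psi(b)\ \Longrightarrow\ (a-b)^T\nabla\psi(b)\le0
\end{equation}
for all $a,b\in\mathcal Y$. It is \emph{pseudoconvex} on $\mathcal Y$ if, for all $a,b\in\mathcal Y$,
\begin{equation}\label{eq:pseudo}
(a-b)^T\nabla\psi(b)\ge0\ \Longrightarrow\ \psi(a)\ge\psi(b).
\end{equation}
\end{defi}

\section{Equivalence between BP and MDP}\label{sec:main}

Put $\mathcal Z(x,u,v):=\{z:(z,u,v)\in M(x)\}$. The following statement contains \cite[Theorem 3.1]{LLZ}.

\begin{thm}\label{thm:global}
Assume the following for every $x\in X$.
\begin{itemize}
\item[\rm(A1)] The GCQ holds for ${\rm P}_x$ at some $y_x\in S(x)$.
\item[\rm(A2)] For all $u\in\R^p_+$ and $v\in\R^q$, on the set $Y(x)\cup\mathcal Z(x,u,v)$ the function $f(x,\cdot)$ is pseudoconvex and the function $u^Tg(x,\cdot)+v^Th(x,\cdot)$ is quasiconvex.
\end{itemize}
Then $(x,y)$ is feasible (respectively, globally optimal) for {\rm BP} if and only if $(x,y,z,u,v)$ is feasible (respectively, globally optimal) for {\rm MDP} for some $(z,u,v)$.
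\end{thm}

\begin{proof}
Both problems minimize $F(x,y)$, so it is enough to prove the statement on feasibility. Both require $(x,y)\in\Omega$ and $y\in Y(x)$. Fix such a pair, and omit $x$ from $f,g,h$.

Let $y\in S(x)$. Lemma \ref{lem:KKT} gives a KKT triple $(y_x,u,v)\in M(x)$, and $f(y)=f(y_x)$. So $(x,y,y_x,u,v)$ is feasible for MDP.

Let $(x,y,z,u,v)$ be feasible for MDP, and put $\varphi:=u^Tg+v^Th$. Then $\varphi(y_x)\le0\le\varphi(z)$ and $\nabla f(z)=-\nabla\varphi(z)$. Since $y_x\in Y(x)$ and $z\in\mathcal Z(x,u,v)$, quasiconvexity gives
\[
(y_x-z)^T\nabla f(z)=-(y_x-z)^T\nabla\varphi(z)\ge0,
\]
and pseudoconvexity then gives $f(y_x)\ge f(z)\ge f(y)$. So $y\in S(x)$.
\end{proof}

\begin{rem}
The proof also shows that BP and MDP have the same infimum, attained or not.
\end{rem}

\begin{rem}
Apart from definitions and one differentiation, the proof rests only on Farkas' lemma. That much is contained in the theorem itself. Suppose that $A^Ty\le0$ implies $c^Ty\le0$. Take $F=0$, $\Omega=\R^{n+m}$, $f=-c^Ty$, $g=A^Ty$, and no equality constraints. Then (A1) holds at $y_x=0$, where $\mathcal T=\mathcal L=Y(x)$, and (A2) holds by linearity. The theorem yields a solution of MDP, whose constraints include $c=Au$ and $u\ge0$.
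\end{rem}

We turn to local minimizers. Here \cite{LLZ} assumes, in place of (A2), \emph{weak duality at $x$}: $f(x,z')\le f(x,y')$ for all $y'\in Y(x)$ and $(z',u',v')\in M(x)$. If this holds and $(x,y,z,u,v)$ is feasible for MDP, then
\begin{equation}\label{eq:chain}
f(x,z')\le f(x,y)\le f(x,z)\le f(x,y')
\end{equation}
for all such $y'$ and $z'$. Thus $(x,y)$ is feasible for BP and $(z,u,v)$ maximizes $f(x,z)$ over $M(x)$, which is \cite[Theorem 3.2]{LLZ}. The next two results are Theorems 3.3 and 3.4 of \cite{LLZ}.

\begin{thm}\label{thm:local1}
Let $\bar w=(\bar x,\bar y,\bar z,\bar u,\bar v)$, and let $U,V,W$ be neighborhoods of $\bar x,\bar y,\bar z$.
\begin{itemize}
\item[\rm(i)] Suppose that $(\bar x,\bar y)$ is optimal for {\rm BP} restricted to $U\times V$, that $(\bar z,\bar u,\bar v)$ is a KKT triple of ${\rm P}_{\bar x}$ with $\bar z\in S(\bar x)$, and that weak duality holds at each $x\in U$. Then $\bar w$ is locally optimal for {\rm MDP}.
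\item[\rm(ii)] Suppose that $\bar w$ is optimal for {\rm MDP} restricted to $U\times V\times W\times\R^p\times\R^q$ with $V\subseteq W$, that the GCQ holds at every point of $S(x)$ for each $x\in U$, and that weak duality holds at $\bar x$. Then $(\bar x,\bar y)$ is locally optimal for {\rm BP}.
\end{itemize}
\end{thm}

\begin{proof}
We argue as in \cite{LLZ}. (i) The point $\bar w$ is feasible because $f(\bar x,\bar y)=f(\bar x,\bar z)$. If $(x,y,z,u,v)$ is feasible for MDP and $(x,y)\in U\times V$, then $(x,y)$ is feasible for BP by \eqref{eq:chain}. Hence $F(x,y)\ge F(\bar x,\bar y)$.

(ii) The pair $(\bar x,\bar y)$ is feasible for BP by \eqref{eq:chain}. By Lemma \ref{lem:KKT}, any $(x,y)\in U\times V$ feasible for BP extends to a feasible point $(x,y,y,u,v)$ of the restricted MDP. Hence $F(x,y)\ge F(\bar x,\bar y)$.
\end{proof}

The last result of this section uses a limit of multipliers, as do \cite{DD,LLZZ,LLZ}. Normalizing the multipliers from the start removes the separate boundedness argument and the semicontinuity lemma of \cite{LLZ}.

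\begin{thm}\label{thm:local2}
Let $\Lambda:=\{(u,v):(\bar y,u,v)\in M(\bar x)\}$ be nonempty, and let $(\bar x,\bar y,\bar y,u,v)$ be locally optimal for {\rm MDP} for every $(u,v)\in\Lambda$. If weak duality holds at $\bar x$ and the MFCQ holds for ${\rm P}_{\bar x}$ at $\bar y$, then $(\bar x,\bar y)$ is locally optimal for {\rm BP}.
\end{thm}

\begin{proof}
By \eqref{eq:chain}, $(\bar x,\bar y)$ is feasible for BP. Suppose that feasible points $(x^k,y^k)\to(\bar x,\bar y)$ of BP satisfy $F(x^k,y^k)<F(\bar x,\bar y)$. Choose Fritz John multipliers $(\lambda_k,u^k,v^k)$ of norm one for ${\rm P}_{x^k}$ at $y^k$. Along a subsequence they converge to a unit vector $(\lambda,u,v)$, which by continuity satisfies \eqref{eq:FJ} for ${\rm P}_{\bar x}$ at $\bar y$.

If $\lambda=0$, multiplying the first equation of \eqref{eq:FJ} by the MFCQ direction $d$ gives $u=0$, and linear independence then gives $v=0$. This is impossible, so $\lambda>0$. For large $k$ in the subsequence, the points $(x^k,y^k,y^k,u^k/\lambda_k,v^k/\lambda_k)$ are therefore feasible for MDP. They converge to $(\bar x,\bar y,\bar y,u/\lambda,v/\lambda)$ and have smaller objective values. Since $(u/\lambda,v/\lambda)\in\Lambda$, this contradicts local optimality.
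\end{proof}

\begin{rem}
We have written out two assumptions that are tacit in \cite{LLZ}. The first is $\Lambda\ne\emptyset$, which the proof of Theorem 3.4 there uses in its first line. The second is weak duality at $\bar x$ in Theorem \ref{thm:local1}(ii), which is stated there with the first half of the theorem. It cannot be omitted from the second half. For $F=0$, $f(x,y)=\cos y$, and no constraints, the choice $y=z=0$ is optimal for MDP although $0\notin S(x)$.
\end{rem}

\section{Extension to eMDP and weaker hypotheses}\label{sec:ext}

Given sets $D(x)\subseteq M(x)$, let ${\rm MDP}[D]$ be MDP with $D(x)$ in place of $M(x)$. The next statement records what the proof of Theorem \ref{thm:global} actually uses.

\begin{thm}\label{thm:general}
Suppose that for each $x\in X$ there is $y_x\in S(x)$ with the following properties.
\begin{itemize}
\item[\rm(B1)] $(y_x,u_x,v_x)\in D(x)$ for some $(u_x,v_x)$.
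\item[\rm(B2)] For each $(z,u,v)\in D(x)$, at the single pair $(a,b)=(y_x,z)$, the function $\varphi:=u^Tg(x,\cdot)+v^Th(x,\cdot)$ satisfies \eqref{eq:quasi} and $f(x,\cdot)$ satisfies \eqref{eq:pseudo}.
\end{itemize}
Then the conclusion of Theorem \ref{thm:global} holds for ${\rm MDP}[D]$.
\end{thm}

\begin{proof}
If $(x,y)$ is feasible for BP, then $(x,y,y_x,u_x,v_x)$ is feasible for ${\rm MDP}[D]$. If $(x,y,z,u,v)$ is feasible for ${\rm MDP}[D]$, then $\varphi(y_x)\le0\le\varphi(z)$ and $\nabla_zf(x,z)=-\nabla\varphi(z)$. So (B2) gives $f(x,y_x)\ge f(x,z)\ge f(x,y)$, and $y\in S(x)$. The two problems thus minimize $F$ over the same pairs $(x,y)$.
\end{proof}

The reformulation eMDP of \cite{LLZ} is ${\rm MDP}[M']$, where
\[
M'(x):=\{(z,u,v):\ \nabla_zL(x,z,u,v)=0,\ u\ge0,\ u_ig_i(x,z)\ge0,\ v_jh_j(x,z)=0\ \mbox{ for all } i,j\}.
\]

\begin{cor}[{\cite[Theorem 6.1]{LLZ}}]
For every $x\in X$, assume {\rm(A1)}, and assume {\rm(A2)} with $\mathcal Z(x,u,v)$ replaced by $\{z:(z,u,v)\in M'(x)\}$. Then the conclusion of Theorem \ref{thm:global} holds for {\rm eMDP}.
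\end{cor}

\begin{proof}
Summing the componentwise constraints shows that $M'(x)\subseteq M(x)$. Every KKT triple lies in $M'(x)$, so Lemma \ref{lem:KKT} gives (B1). The convexity assumption includes (B2).
\end{proof}

\begin{rem}
Example \ref{ex:cubic} appears in \cite{LLZ} as a case outside the equivalence theorem, and is checked there by hand. Indeed, (A2) fails for $x=0$ and $u=3$, since $y^3$ violates \eqref{eq:pseudo} at $(a,b)=(-1,0)$. Theorem \ref{thm:general} with $D=M$ covers it. Condition (B1) holds with $u_x=3x^2$. Condition (B2) holds because $\varphi$ is affine and, for $x\ge0$, the inequality $3z^2(x-z)\ge0$ implies $x^3\ge z^3$.
\end{rem}

\section{Conclusions}\label{sec:con}

The global equivalence of BP with MDP, and with eMDP, follows from the multiplier rule at one lower-level solution and one gradient comparison with that solution. The hypotheses of \cite{LLZ} suffice as they stand, and generalized convexity is needed only between that solution and the dual feasible points. The local equivalences follow from \eqref{eq:chain} and the multiplier rules.

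\appendix
\section{Farkas' lemma}

For completeness we reproduce a known inductive proof; see Bartl \cite{B}.

\begin{lema}\label{lem:Farkas}
Let $a_1,\dots,a_r,c\in\R^m$. Suppose that $c^Td\le0$ whenever $a_i^Td\le0$ for all $i$. Then $c=\sum_i\lambda_ia_i$ with all $\lambda_i\ge0$.
\end{lema}

\begin{proof}
We use induction on $r$. For $r=0$, the choice $d=c$ gives $c=0$. Let $r\ge1$. If the hypothesis holds without $a_r$, apply induction and take $\lambda_r=0$. Otherwise some $e$ satisfies $c^Te>0$ and $a_i^Te\le0$ for $i<r$. Then $a_r^Te>0$, and we scale $e$ so that $a_r^Te=1$.

For $w,d\in\R^m$ put $w':=w-(w^Te)a_r$ and $\hat d:=d-(a_r^Td)e$. Then $(w')^Td=w^T\hat d$ and $a_r^T\hat d=0$. The hypothesis, applied to $\hat d$, shows that $(c')^Td\le0$ whenever $(a_i')^Td\le0$ for all $i<r$. By induction, $c'=\sum_{i<r}\lambda_ia_i'$ with $\lambda_i\ge0$. That is,
\[
c=\sum_{i<r}\lambda_ia_i+\Big(c^Te-\sum_{i<r}\lambda_ia_i^Te\Big)a_r,
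\]
and the last coefficient is positive.
\end{proof}

\end{document}
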